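# Data-driven Control of Unknown Multi-input Linear Systems via Quantized Feedback: A Dimension-free Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse input quantization saves communication, but its effect is hard to certify when a plant is known only through noisy data. We study quadratic stabilization by logarithmically quantized linear state feedback. The plant has $m$ inputs and unknown state and input matrices, and the noise obeys a quadratic matrix bound. We give a linear matrix inequality (LMI) of polynomial size whose solutions stabilize every system consistent with the data, for all logarithmic quantizers of prescribed densities. For $m=1$ the LMI is also necessary. For every $m$ it is necessary once the sector bounds of the quantizers are divided by $7$. This converse is independent of the dimensions, keeps the noise bound unchanged, and needs no Slater or rank condition. For noise-free data the factor is $\pi/2$, and approximating the largest admissible sector bound within any smaller constant is NP-hard. Finally, an example shows that the earlier single-input LMI of Zhao, Li and You can underestimate this bound by an arbitrarily large factor.

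## 1 Introduction

How coarsely the input of a linear system can be quantized without losing stability is a basic question in networked control. For a known single-input plant, the coarsest quadratically stabilizing quantizer is logarithmic (Elia and Mitter, 2001), and its error can be treated as a sector-bounded gain (Fu and Xie, 2005). With noisy data in place of a model, the controller must also stabilize every system that explains the data.

Zhao, Li and You (2022) initiated the study of this problem. Their main theorem gives an LMI for a single input and a known input matrix, under a generalized Slater condition. They name the multi-input case as a direction for further work. That case involves two kinds of uncertainty: a matrix ellipsoid due to the data, and a box with $2^m$ vertices due to the quantizers. Checking every vertex is exact but has exponential cost. A useful relaxation may ask for finer quantizers. It may not shrink the ellipsoid, because the true system could then be excluded.

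In this paper, we give such a relaxation with a loss that is independent of the dimensions. We consider linear state feedback, one logarithmic quantizer per input, and a common quadratic Lyapunov function. Stabilization is required for all quantizers of the given densities. Our results are as follows.

- An LMI of polynomial size is sufficient for stabilization when both system matrices are unknown. It is necessary for one input, and necessary up to a factor $7$ in the sector bounds for any number of inputs (Theorem 1). No Slater or rank condition is assumed.
- Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a constant factor below $\pi/2$, even for noise-free data (Theorem 2). For such data our LMI achieves $\pi/2$.
- The LMI of Zhao et al. (2022) is sufficient but, contrary to their statement, not necessary. Under their own assumptions its loss is unbounded (Theorem 3), while ours is exact.

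The main technical step is Lemma 5. It constructs a random vector that satisfies one indefinite quadratic equation exactly, yet detects rank-two quadratic forms up to a constant factor.

### 1.1 Related work

**Quantized control.** Fu and Xie (2005) give scaled $\mathcal H_\infty$ conditions for known multi-input plants. Qiu, Gu and Chen (2013) solve the variant in which the model is known and the designer allocates the densities among the channels. Su and Chesi (2018) obtain exact LMI conditions for quadratic stability with input and output quantization and norm-bounded plant uncertainty. Our Proposition 1 is a data-based condition of the same type. We regard it, and the single-input case, as applications of known tools. The main new result is the multi-input converse at polynomial size.

**Direct data-driven control.** Exact conditions for unquantized quadratic stabilization follow from the matrix S-lemma (van Waarde et al., 2022, 2023) or from Petersen's lemma (Bisoffi et al., 2022). The last two works already avoid the Slater condition, and we use their description of the consistent systems. Miller et al. (2023) treat quantized inputs through superstability, imposed over the box of quantization errors. Li and Yang (2026) give sufficient conditions when the state measurements are quantized. Perturbations of data-driven gains are studied by Li et al. (2025) and Wang et al. (2026).

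**Matrix cube theorems.** Ben-Tal and Nemirovski (2002) relax an LMI with interval uncertainty and rank-two coefficients at a loss of $\pi/2$. We borrow their slack matrices and their scheme of duality followed by random rounding. The extension to norm-bounded blocks (Ben-Tal et al., 2003) scales all blocks together, so here it would shrink the set of consistent systems. We avoid this by letting the multiplier of the data constraint depend affinely on the quantization errors, as in adjustable robust optimization (Ben-Tal et al., 2004). The coefficients then have large rank, and the bound $\pi/2$ no longer applies. One ingredient of our rounding, random signs in an eigenbasis, comes from Nemirovski et al. (1999) and Ben-Tal et al. (2002).

## 2 Problem formulation

Consider the system
$$
x(k+1)=Ax(k)+Bu(k)+w(k), \tag{1}
$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and both $A$ and $B$ are unknown. The controller is $u=f(Kx)$ with $f(v)=(f_1(v_1),\dots,f_m(v_m))$. Each $f_i$ is an odd logarithmic quantizer with density $\rho_i\in(0,1)$ and base level $c_i>0$:
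$$
f_i(v)=c_i\rho_i^{\,j}\quad\text{if}\quad \frac{c_i\rho_i^{\,j}}{1+\delta_i}<v\le\frac{c_i\rho_i^{\,j}}{1-\delta_i},\quad j\in\mathbb Z,\qquad \delta_i=\frac{1-\rho_i}{1+\rho_i}.
$$
We call $\delta=(\delta_1,\dots,\delta_m)$ the sector bounds. Larger bounds mean coarser quantizers.

A trajectory of (1) gives the data matrices
$$
X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)],\quad U=[u(0)\ \cdots\ u(T-1)].
$$

**Assumption 1.** For known matrices $\Phi_{11}=\Phi_{11}^\top$, $\Phi_{12}$ and $\Phi_{22}\prec0$, the noise $W=[w(0)\ \cdots\ w(T-1)]$ satisfies
$$
\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\succeq0. \tag{2}
$$

Let $\Sigma$ be the set of matrices $[A\ B]$ for which $W=X_+-AX_--BU$ satisfies (2). We write $|x|_P=(x^\top Px)^{1/2}$ and $\|\cdot\|_P$ for the induced norm. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $e_i$ is the $i$-th unit vector.

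**Definition 1.** The data are *informative for $\delta$* if there exist $K$, $P\succ0$ and $\gamma<1$ such that
$$
|Ax+Bf(Kx)|_P\le\gamma|x|_P\qquad\text{for all }x\in\mathbb R^n\text{ and }[A\ B]\in\Sigma, \tag{3}
$$
for every choice of base levels. We then call $(K,P)$ a *certificate* for $\delta$.

With noise, (3) gives $|x(k+1)|_P\le\gamma|x(k)|_P+|w(k)|_P$. By Lemma 1 below, a single choice of base levels defines the same notion when $m=1$, and for almost all densities when $m>1$.

Our goal is to test informativity, and to find a certificate, through an LMI of size polynomial in $n$ and $m$.

## 3 Sufficient and necessary conditions for quantized stabilization

In this section, we first derive an exact condition with one multiplier for each quantization error. We then replace it by an LMI of polynomial size and bound the loss.

Let $\mathcal D(\delta)=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m):|\Delta_i|\le\delta_i\}$. The following is a form of the sector bound argument of Fu and Xie (2005).

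**Lemma 1.** *Condition (3) holds for all base levels if and only if*
$$
\|A+B(I+\Delta)K\|_P\le\gamma\qquad\text{for all }\Delta\in\mathcal D(\delta)\text{ and }[A\ B]\in\Sigma. \tag{4}
$$
*If the numbers $1/\ln\rho_i$ are linearly independent over $\mathbb Q$, then (3) for one choice of base levels implies (4).*

*Proof.* Since $|f_i(v)-v|\le\delta_i|v|$, (4) implies (3).

Conversely, fix $x$ and $\Delta$ with $|\Delta_i|<\delta_i$, and let $v=Kx$. Choosing $c_i=(1+\Delta_i)|v_i|$ whenever $v_i\ne0$ gives $f(v)=(I+\Delta)v$. Hence (4) follows by continuity.

Now fix the base levels. If $v_i\neq0$, the map $t\mapsto f_i(e^tv_i)/(e^tv_i)$ has period $\ln(1/\rho_i)$ and runs continuously through $(1-\delta_i,1+\delta_i)$ between its jumps. By Kronecker's theorem, the vector of these ratios is dense in the product of these intervals. Applying (3) to $e^tx$ and using continuity gives (4). ∎

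Next we parametrize $\Sigma$, following Bisoffi et al. (2022) and van Waarde et al. (2023). Put $D=[X_-^\top\ U^\top]^\top$, $\Psi=-\Phi_{22}$, $\bar X=X_+-\Phi_{12}\Psi^{-1}$ and $\Gamma=D\Psi D^\top$. With $\dagger$ denoting the pseudoinverse, define
$$
\hat\Theta=\bar X\Psi D^\top\Gamma^\dagger,\qquad G=(\Gamma^\dagger)^{1/2},\qquad \Pi=I-\Gamma\Gamma^\dagger,
$$
$$
Q=\Phi_{11}+\Phi_{12}\Psi^{-1}\Phi_{12}^\top-(\bar X-\hat\Theta D)\Psi(\bar X-\hat\Theta D)^\top .
$$

**Lemma 2.** *Under Assumption 1, $Q\succeq0$ and*
$$
\Sigma=\{\hat\Theta+Q^{1/2}\Upsilon G+\Xi\Pi:\ \Upsilon,\Xi\in\mathbb R^{n\times(n+m)},\ \|\Upsilon\|\le1\}. \tag{5}
$$

*Proof.* Since $\ker\Gamma=\ker D^\top$, we have $(\bar X-\hat\Theta D)\Psi D^\top=0$. Completing the square in (2) then shows that $\Theta\in\Sigma$ if and only if $(\Theta-\hat\Theta)\Gamma(\Theta-\hat\Theta)^\top\preceq Q$. The true system lies in $\Sigma$, so $Q\succeq0$. The last inequality implies $(\Theta-\hat\Theta)\Gamma^{1/2}=Q^{1/2}\Upsilon$ for some $\|\Upsilon\|\le1$. Multiplying by $G$ on the right gives the form (5) with $\Xi=\Theta-\hat\Theta$. The reverse inclusion follows by substitution. ∎

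If $B$ is known, apply the same construction with $X_-$ and $X_+-BU$ in place of $D$ and $X_+$. Then append $B$ to $\hat\Theta$, and pad $G$ and $\Pi$ with zeros. This again gives (5), so our results also cover that case. For noise-free data, meaning $\Phi_{11}=0$ and $\Phi_{12}=0$, we have $Q=0$.

**Lemma 3** (Petersen, 1987; see Bisoffi et al., 2022, Fact 1)**.** *Let $C$ be symmetric. Then $C+E\Upsilon H+(E\Upsilon H)^\top\succ0$ for all $\|\Upsilon\|\le1$ if and only if $C-\alpha EE^\top-\alpha^{-1}H^\top H\succ0$ for some $\alpha>0$.*

We use the variables $Y=P^{-1}$ and $X=KY$. Let $X_i$ be the $i$-th row of $X$, and let $S=[Y\ X^\top]^\top$. Define the following symmetric matrices of order $3n+m$:
$$
F=\begin{bmatrix}Y&\hat\Theta S&0\\ S^\top\hat\Theta^\top&Y&S^\top G\\0&GS&0\end{bmatrix},\qquad
N=\begin{bmatrix}-Q&0&0\\0&0&0\\0&0&I\end{bmatrix},
$$
$$
L_i=p_iq_i^\top+q_ip_i^\top,\qquad p_i=\begin{bmatrix}\hat\Theta e_{n+i}\\0\\Ge_{n+i}\end{bmatrix},\qquad q_i=\begin{bmatrix}0\\X_i^\top\\0\end{bmatrix}.
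$$
Both $F$ and $L_i$ are linear in $(Y,X)$. We also need the equations
$$
\Pi S=0,\qquad \Pi e_{n+i}X_i=0,\quad i=1,\dots,m, \tag{6}
$$
which are void if $D$ has full row rank.

**Proposition 1.** *Let $Y\succ0$. Then $(XY^{-1},Y^{-1})$ is a certificate for $\delta$ if and only if (6) holds and, for every $\Delta\in\mathcal D(\delta)$, there exists $\alpha\in\mathbb R$ with*
$$
F+\sum_{i=1}^m\Delta_iL_i+\alpha N\succ0. \tag{7}
$$
*It suffices to check (7) at the $2^m$ vertices of $\mathcal D(\delta)$.*

*Proof.* Let $S_\Delta=S+\sum_i\Delta_ie_{n+i}X_i$. For $\Theta=[A\ B]$, the closed-loop matrix in (4) is $\Theta S_\Delta Y^{-1}$. As $\Xi$ in (5) is arbitrary, (4) forces $\Pi S_\Delta=0$ on $\mathcal D(\delta)$, which is (6).

Under (6), the closed-loop matrices form a compact set. Thus (4) holds for some $\gamma<1$ if and only if
$$
\begin{bmatrix}Y&(\hat\Theta+Q^{1/2}\Upsilon G)S_\Delta\\ *&Y\end{bmatrix}\succ0\qquad\text{for all }\|\Upsilon\|\le1,\ \Delta\in\mathcal D(\delta).
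$$
For each $\Delta$, Lemma 3 and a Schur complement turn this into (7) with $\alpha>0$. The last diagonal block of (7) already forces $\alpha>0$. The claim about vertices follows by taking convex combinations. ∎

We will restrict the multiplier in (7) to the form $\alpha_0+\sum_i\alpha_i\Delta_i$. To bound the resulting loss, we test (7) on random vectors $\zeta$. These must satisfy $\zeta^\top N\zeta=0$ exactly, since we have no control over $\alpha$. The next two lemmas construct them.

**Lemma 4.** *Let $g$ be a standard Gaussian vector. If a symmetric matrix $M$ has at most one negative eigenvalue, or at most one positive eigenvalue, then $\mathbb E|g^\top Mg|\ge\frac9{20}\|M\|_1$.*

*Proof.* For semidefinite $M$, the expectation equals $\|M\|_1$. Otherwise, after a possible change of sign, $M$ has exactly one negative eigenvalue $-b$, and the others sum to $a>0$. Jensen's inequality gives $\mathbb E|g^\top Mg|\ge\mathbb E|a-bh^2|$, where $h$ is a standard normal variable with density $\varphi$.

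Let $\sigma=\operatorname{sign}(1.1-|h|)$. Then
$$
\mathbb E\sigma=2\Pr(|h|<1.1)-1=0.457\ldots,\qquad \mathbb E[\sigma h^2]=\mathbb E\sigma-4.4\,\varphi(1.1)=-0.501\ldots,
$$
where the second identity is an integration by parts. Hence $\mathbb E|a-bh^2|\ge\mathbb E[\sigma(a-bh^2)]\ge0.45(a+b)$. ∎

**Lemma 5 (Rounding on a quadric).** *Let $N$ be any symmetric matrix with $\operatorname{tr}N=0$. There is a random vector $\zeta$ with $\mathbb E\zeta\zeta^\top=I$ and $\zeta^\top N\zeta=0$ almost surely such that*
$$
\min_{t\in\mathbb R}\|L-tN\|_1\le7\,\mathbb E|\zeta^\top L\zeta|\qquad\text{for every }L=pq^\top+qp^\top. \tag{8}
$$
*If $N=0$, the constant $7$ can be replaced by $\pi/2$.*

*Proof.* The matrix $L$ has at most one positive and at most one negative eigenvalue.

The case $N=0$ is due to Ben-Tal and Nemirovski (2002). Take $\zeta$ standard Gaussian. Then $\zeta^\top L\zeta$ is distributed as $ah_1^2-bh_2^2$, with $h_1,h_2$ independent standard normal, $a,b\ge0$ and $a+b=\|L\|_1$. By symmetry and the triangle inequality,
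$$
\mathbb E|ah_1^2-bh_2^2|\ge\tfrac{a+b}2\,\mathbb E|h_1^2-h_2^2|=\tfrac2\pi(a+b).
$$

Now let $N\ne0$. After an orthogonal change of coordinates and a scaling, $N=\operatorname{diag}(N_1,-N_2)$, where $N_1,N_2\succeq0$ are diagonal with unit trace. Partition $L$ accordingly. For every $t$,
$$
\|L-tN\|_1\le\|L_{11}-tN_1\|_1+\|L_{22}+tN_2\|_1+2\|L_{12}\|_1. \tag{9}
$$

*Step 1: the diagonal blocks.* Let $g_1,g_2$ be independent standard Gaussian vectors, and put $\nu_j=g_j^\top N_jg_j$. Then $\nu_j>0$ almost surely and $\mathbb E\nu_j=1$. Define
$$
\zeta'=\begin{bmatrix}\sqrt{\nu_2}\,g_1\\ \sqrt{\nu_1}\,g_2\end{bmatrix}.
$$
This vector satisfies $\mathbb E\zeta'\zeta'^\top=I$ and $\zeta'^\top N\zeta'=\nu_2\nu_1-\nu_1\nu_2=0$.

Let $\tilde{\mathbb E}$ be the expectation under the probability measure with density $\nu_1\nu_2$ relative to the Gaussian one. Under this measure, the variables
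$$
\xi=\frac{g_1^\top L_{11}g_1}{\nu_1},\qquad \eta=-\frac{g_2^\top L_{22}g_2}{\nu_2}
$$
are independent and integrable. Averaging over the sign of $g_2$ removes the cross term of $\zeta'^\top L\zeta'$, so
$$
\mathbb E|\zeta'^\top L\zeta'|\ge\mathbb E\big|\nu_2\,g_1^\top L_{11}g_1+\nu_1\,g_2^\top L_{22}g_2\big|=\tilde{\mathbb E}|\xi-\eta|.
$$

Let $F_\xi,F_\eta$ be the distribution functions under the new measure, and put $s=F_\xi+F_\eta$. Choose $t$ to be a median of the distribution function $s/2$. Then
$$
\begin{aligned}
\tilde{\mathbb E}|\xi-t|+\tilde{\mathbb E}|\eta-t|&=\int_{\mathbb R}\min\{s,2-s\}\le\int_{\mathbb R}s(2-s)\\
&\le2\int_{\mathbb R}(F_\xi+F_\eta-2F_\xi F_\eta)=2\,\tilde{\mathbb E}|\xi-\eta|.
\end{aligned}
$$
The two inequalities use $\max\{s,2-s\}\ge1$ and $s^2\ge4F_\xi F_\eta$. The left side equals
$$
\mathbb E|g_1^\top(L_{11}-tN_1)g_1|+\mathbb E|g_2^\top(L_{22}+tN_2)g_2|.
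$$
Each $L_{jj}$ has at most one eigenvalue of each sign, and $tN_j$ is semidefinite. Lemma 4 therefore applies to both terms and yields
$$
\|L_{11}-tN_1\|_1+\|L_{22}+tN_2\|_1\le\tfrac{40}9\,\mathbb E|\zeta'^\top L\zeta'|. \tag{10}
$$

*Step 2: the off-diagonal block.* Let $\zeta''$ have independent uniform $\pm1$ entries, with blocks $\epsilon_1,\epsilon_2$. Then $\mathbb E\zeta''\zeta''^\top=I$ and $\zeta''^\top N\zeta''=\operatorname{tr}N=0$. We use the sharp Khintchine inequality $\mathbb E|y^\top\epsilon_j|\ge|y|/\sqrt2$, valid for every fixed vector $y$ (Szarek, 1976). Comparing $\epsilon_2$ with $-\epsilon_2$ gives
$$
\mathbb E|\zeta''^\top L\zeta''|\ge2\,\mathbb E|\epsilon_1^\top L_{12}\epsilon_2|\ge\sqrt2\,\mathbb E|L_{12}^\top\epsilon_1|.
$$

The rank of $L_{12}$ is at most two. Let $s_1,s_2$ be its leading singular values and $u_1,u_2$ the corresponding left singular vectors, with missing terms set to zero. For $\theta$ uniform on $[0,2\pi]$,
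$$
|L_{12}^\top\epsilon_1|=\frac\pi2\,\mathbb E_\theta\big|(s_1\cos\theta\,u_1+s_2\sin\theta\,u_2)^\top\epsilon_1\big|.
$$
Khintchine's inequality and the concavity of the square root now give
$$
\sqrt2\,\mathbb E|L_{12}^\top\epsilon_1|\ge\frac\pi2\,\mathbb E_\theta\sqrt{s_1^2\cos^2\theta+s_2^2\sin^2\theta}\ge\frac\pi4(s_1+s_2).
$$
Therefore
$$
2\|L_{12}\|_1\le\tfrac8\pi\,\mathbb E|\zeta''^\top L\zeta''|. \tag{11}
$$

*Step 3: mixing.* Let $\zeta$ equal $\zeta'$ or $\zeta''$, chosen independently with probabilities proportional to $40/9$ and $8/\pi$. Its law does not depend on $L$. Since $40/9+8/\pi<7$, (9)–(11) imply (8). ∎

We can now state the main result. Consider the following LMI in the variables $Y=Y^\top$, $X$, $\alpha_0,\dots,\alpha_m\in\mathbb R$ and $H_i=H_i^\top$:
$$
\text{(6)},\qquad F+\alpha_0N\succ\sum_{i=1}^m\delta_iH_i,\qquad -H_i\preceq L_i+\alpha_iN\preceq H_i,\quad i=1,\dots,m. \tag{12}
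$$
It has $2m+1$ blocks of order $3n+m$, whatever the length of the data.

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)^m$.*

1. *If (12) is feasible, then $Y\succ0$ and the data are informative for $\delta$, with $K=XY^{-1}$ and $P=Y^{-1}$.*
2. *If $m=1$, the data are informative for $\delta$ if and only if (12) is feasible.*
3. *For any $m$, if the data are informative for $\delta$, then (12) is feasible with $\delta$ replaced by $\delta/7$. If $Q=0$, it is feasible with $\delta$ replaced by $2\delta/\pi$.*

*In parts 2 and 3, every certificate $(K,P)$ for $\delta$ extends to a solution with $Y=P^{-1}$ and $X=KY$.*

*Proof.* To prove part 1, note that $H_i\succeq0$. For $\Delta\in\mathcal D(\delta)$,
$$
F+\sum_i\Delta_iL_i+\Big(\alpha_0+\sum_i\alpha_i\Delta_i\Big)N\succeq F+\alpha_0N-\sum_i\delta_iH_i\succ0.
$$
The middle diagonal block gives $Y\succ0$, and Proposition 1 applies.

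For the other parts, fix a certificate and the corresponding $Y,X$. By Proposition 1, (6) holds and (7) is solvable for every $\Delta\in\mathcal D(\delta)$.

To prove part 2, let $\alpha_\pm$ solve (7) for $\Delta=\pm\delta$. Put $\alpha_0=(\alpha_++\alpha_-)/2$ and $\alpha_1=(\alpha_+-\alpha_-)/(2\delta)$. Then $F+\alpha_0N\pm\delta(L_1+\alpha_1N)\succ0$. Hence $H_1=(F+\alpha_0N-\varepsilon I)/\delta$ satisfies (12) for small $\varepsilon>0$.

To prove part 3, first observe that (7), with $\Delta_i=-\delta_i\operatorname{sign}(z^\top L_iz)$, gives
$$
\sum_i\delta_i|z^\top L_iz|<z^\top Fz\qquad\text{whenever }z\neq0\text{ and }z^\top Nz=0. \tag{13}
$$
Suppose that the claim fails for our $Y,X$. Then the convex set
$$
\Big\{F+\alpha_0N-\sum_i\tfrac{\delta_i}7H_i:\ \alpha_0,\dots,\alpha_m\in\mathbb R,\ H_i\succeq\pm(L_i+\alpha_iN)\Big\}
$$
misses the open cone of positive definite matrices. By separation, there is a nonzero $Z\succeq0$ whose trace inner product with every member of the set is nonpositive. As $\alpha_0$ is free, $\operatorname{tr}(ZN)=0$. Consequently,
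$$
\operatorname{tr}(ZF)\le\sum_i\tfrac{\delta_i}7\operatorname{tr}(ZH_i)\qquad\text{for all admissible }\alpha_i,H_i. \tag{14}
$$

Let $R=(Z+\varepsilon I)^{1/2}$ and $M_i=L_i+\alpha_iN$. Take $H_i=R^{-1}|RM_iR|R^{-1}$, where $|\cdot|$ is the matrix absolute value. This choice is admissible, and
$$
\operatorname{tr}(ZH_i)\le\operatorname{tr}(R^2H_i)=\|RM_iR\|_1.
$$
Let $\varepsilon\to0$ in (14), and then minimize over each $\alpha_i$. With $\tilde L_i=Z^{1/2}L_iZ^{1/2}$ and $\tilde N=Z^{1/2}NZ^{1/2}$, we obtain
$$
\operatorname{tr}(ZF)\le\sum_i\tfrac{\delta_i}7\min_t\|\tilde L_i-t\tilde N\|_1.
$$

Here $\operatorname{tr}\tilde N=0$, and each $\tilde L_i$ has the form $pq^\top+qp^\top$. Take $\zeta$ from Lemma 5 for $\tilde N$, and put $z=Z^{1/2}\zeta$. Then $z^\top Nz=0$ almost surely and $\mathbb Ezz^\top=Z$, so $z\ne0$ with positive probability. By (8) and (13),
$$
\operatorname{tr}(ZF)\le\sum_i\delta_i\,\mathbb E|z^\top L_iz|<\mathbb E[z^\top Fz]=\operatorname{tr}(ZF),
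$$
a contradiction.

If $Q=0$, then $N\succeq0$, so $\operatorname{tr}\tilde N=0$ forces $\tilde N=0$. The same argument then works with $\pi/2$ in place of $7$. ∎

**Remark 1.** The loss can be removed on any set $\mathcal I$ of channels, such as those with very coarse quantizers. For each $\sigma\in\{\pm1\}^{\mathcal I}$, replace $F$ by $F+\sum_{i\in\mathcal I}\sigma_i\delta_iL_i$ and impose the inequalities of (12) for the remaining channels. The $2^{|\mathcal I|}$ copies share $Y$, $X$ and (6), but have separate multipliers and slack matrices. The proof above applies to each copy. The resulting condition is sufficient, and it is necessary after dividing only the bounds $\delta_i$ with $i\notin\mathcal I$ by $7$.

## 4 Coarsest quantization density

In this section, all channels share one sector bound $\delta\in(0,1)$. Let $\delta^*$ be the supremum of the bounds for which the data are informative. Let $\delta_{\rm LMI}$ be the supremum of those for which (12) is feasible. In both cases we set $\sup\emptyset=0$. The coarsest density is $(1-\delta^*)/(1+\delta^*)$.

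Feasibility of (12) is monotone in $\delta$, so $\delta_{\rm LMI}$ can be found by bisection. Theorem 1 gives the following bounds.

**Corollary 1.** *Under Assumption 1, $\delta_{\rm LMI}\le\delta^*\le7\,\delta_{\rm LMI}$. The factor $7$ can be replaced by $\pi/2$ if $Q=0$, and by $1$ if $m=1$.*

We next show that some constant loss is unavoidable. For $M\succeq0$ of order $\ell$, let
$$
\omega(M)=\max_{\sigma\in\{\pm1\}^\ell}\sigma^\top M\sigma.
$$
It is NP-hard to approximate $\omega(M)$ within any constant factor below $\pi/2$. This is the real case of Theorem 1.3 of Briët, Regev and Saket (2017), which is stated there for the operator norm $\sqrt{\omega(M)}$. Reductions from $\omega(M)$ to robust stability analysis are classical (Nemirovskii, 1993). In our problem, the gain and the Lyapunov matrix are also free.

**Theorem 2.** *Fix $c\in[1,\pi/2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes from rational data a number $d$ with $\delta^*/c\le d\le\delta^*$. This holds even for noise-free data and $B=I$.*

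*Proof.* Since $\omega(M)\ge\operatorname{tr}M$, a small perturbation and a scaling let us assume that $M$ is rational, $M\succ0$ and $\operatorname{tr}M=1$. Then $\omega=\omega(M)\in[1,\ell]$.

Fix a rational $\varepsilon\in(0,1/2)$. Put $\eta=\varepsilon^2/\ell$ and $J=\mathbf 1\mathbf 1^\top+\eta I$, where $\mathbf 1$ is the all-ones vector. Let $n=m=\ell^2$, and identify states with $\ell\times\ell$ matrices $Z$. Define the invertible map $\mathcal K Z=JZ^\top M$, and set
$$
\beta=\frac{(\ell+1)^{n-1}}{|\det\mathcal K|},\qquad \Lambda=3+\lceil\beta/\varepsilon\rceil,\qquad A=-\Lambda\mathcal K,\qquad B=I.
$$
As data, take the states $0,e_1,0,e_2,\dots,0,e_n,0$ and the inputs $u(k)=x(k+1)-Ax(k)$, with $\Phi_{11}=0$, $\Phi_{12}=0$ and $\Phi_{22}=-I$. These data have polynomial bit length. The matrix $D$ has full row rank, so $\Sigma=\{[A\ I]\}$. Since $\varepsilon$ is arbitrary, it suffices to show that
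$$
\frac1{(1+\varepsilon)^2\Lambda\omega}\le\delta^*\le\frac1{(1-\varepsilon)\Lambda\omega}. \tag{15}
$$

For the lower bound, take $K=\Lambda\mathcal K$, so that the closed-loop map is $\Lambda\Delta\mathcal K$. Measure the state by the Frobenius norm of $V=M^{1/2}ZJ^{1/2}$. Let $\mu_i$ and $\tau_i$ be the columns of $M^{1/2}$ and $J^{1/2}$. Then $(\mathcal KZ)_{ij}=\mu_j^\top V\tau_i$. Pairing the image with a test matrix $V'$ shows that the induced norm of $\Delta\mathcal K$ is at most
$$
\delta\max_{\|V\|_F=\|V'\|_F=1}\ \sum_{i,j}|\mu_i^\top V'\tau_j|\,|\mu_j^\top V\tau_i|. \tag{16}
$$
The unit vector $\tau_0=\mathbf 1/\sqrt\ell$ satisfies $|\tau_i-\tau_0|\le\sqrt\eta$, because $\|J^{1/2}-\mathbf 1\mathbf 1^\top/\sqrt\ell\|\le\sqrt\eta$. Moreover, $\sum_j|\mu_j^\top y|\le\sqrt\omega\,|y|$ for every $y$, and $\sum_j|\mu_j|\le\sqrt\ell$. Hence
$$
\sum_j\max_i|\mu_j^\top V\tau_i|\le\sqrt\omega+\sqrt{\eta\ell}\le(1+\varepsilon)\sqrt\omega,
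$$
and likewise for $V'$. Thus (16) is at most $\delta(1+\varepsilon)^2\omega$, which proves the lower bound.

For the upper bound, suppose that $(K,P)$ is a certificate for $\delta=1/((1-\varepsilon)\Lambda\omega)<1$. Let $C=A+K$. Applying (4) to $\pm\Delta$ gives $\|C\|_P<1$ and $\|\Delta K\|_P<1$ for all $\Delta\in\mathcal D(\delta)$. In particular, $\|K\|_P<1/\delta$. From $\Lambda\mathcal K=K-C$ we obtain $\|\mathcal K\|_P\le\ell+1$, and so
$$
\|\mathcal K^{-1}\|_P\le\frac{\|\mathcal K\|_P^{n-1}}{|\det\mathcal K|}\le\beta.
$$
The identity $\Lambda\Delta\mathcal K=\Delta K-(\Delta\mathcal K)\mathcal K^{-1}C$ now yields
$$
(\Lambda-\beta)\,\|\Delta\mathcal K\|_P<1. \tag{17}
$$

Let $\sigma$ attain $\omega$, and let $\Delta$ multiply entry $(i,j)$ by $\delta\sigma_i\sigma_j$. In the coordinates $V$, the map $\Delta\mathcal K$ becomes $V\mapsto\delta RV^\top R$, where $R=M^{1/2}\operatorname{diag}(\sigma)J^{1/2}$. If $u,v$ are leading left and right singular vectors of $R$, then $uv^\top$ is an eigenvector of this map. Its eigenvalue is
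$$
\delta\|R\|^2=\delta\,\|M^{1/2}(\sigma\sigma^\top+\eta I)M^{1/2}\|\ge\delta\omega.
$$
The left side of (17) is therefore at least $(1-\varepsilon)\Lambda\delta\omega=1$, a contradiction. Informativity is monotone in $\delta$ by Lemma 1, so (15) follows. ∎

## 5 A single-input example

In this section, $m=1$ and $B$ is known. With $X_U=X_+-BU$, the condition of Zhao et al. (2022) requires $Y\succ0$, $X$, $\alpha\ge0$ and $\beta>0$ such that
$$
\begin{bmatrix}Y-\delta^2BB^\top-\beta I&0&BX&0\\0&0&Y&0\\X^\top B^\top&Y&Y&X^\top\\0&0&X&1\end{bmatrix}
\succeq\alpha\begin{bmatrix}I&X_U\\0&-X_-\\0&0\\0&0\end{bmatrix}
\begin{bmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{12}^\top&\Phi_{22}\end{bmatrix}
\begin{bmatrix}I&X_U\\0&-X_-\\0&0\\0&0\end{bmatrix}^\top, \tag{18}
$$
together with $Y\succ X^\top X$. Their Slater condition asks that (2) hold strictly for some consistent system. Their necessity argument assumes that one matrix solves the bounded real inequality for all consistent systems. The following result shows that this is much stronger than having a common Lyapunov function.

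**Theorem 3.** *Let $0<\underline\delta<\bar\delta<1$. There are data with $n=2$, $m=1$ and known $B$ that satisfy Assumption 1 and the Slater condition, are informative for $\bar\delta$, and make (18) infeasible for every $\delta\in[\underline\delta,1)$.*

*Proof.* Put $\bar\kappa=2\bar\delta/(1-\bar\delta)$ and $C=2\bar\kappa^2$. Take $0<\varepsilon\le1/2$ with $C\varepsilon^2\le1$, and define
$$
a=\begin{bmatrix}-\varepsilon^3\\ \varepsilon+\varepsilon^2\end{bmatrix},\quad B=\begin{bmatrix}\varepsilon^3\\-\varepsilon^2\end{bmatrix},\quad \hat A=ae_1^\top,\quad r=\sqrt{1-\varepsilon^2-C\varepsilon^4},\quad Q=\operatorname{diag}(r^2,\mu),
$$
where $\mu>0$. Run the system $(\hat A,B)$ without noise from $x(0)=e_1$, with $u(0)=1$ and $u(1)=0$. Then $X_-=\operatorname{diag}(1,\varepsilon)$. Set $\Phi_{11}=Q$, $\Phi_{12}=0$ and $\Phi_{22}=-\operatorname{diag}(1,\varepsilon^{-2})$. The consistent state matrices are $\hat A+Q^{1/2}\Upsilon$ with $\|\Upsilon\|\le1$, and the Slater condition holds at $\hat A$.

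First, we verify informativity. Take $P=I$ and $K=e_1^\top/(1-\bar\delta)$. For $|\Delta|\le\bar\delta$, we have $(1+\Delta)K=(1+\kappa)e_1^\top$ with $\kappa\in[0,\bar\kappa]$. At $\mu=0$, the squared norm of every closed-loop matrix is at most
$$
(r+\varepsilon^3\kappa)^2+(\varepsilon-\varepsilon^2\kappa)^2\le r^2+\varepsilon^2+(\varepsilon^4+\varepsilon^6)\bar\kappa^2<1.
$$
A positive $\mu$ adds at most $\sqrt\mu$ to the norm. Hence the data are informative for $\bar\delta$ when $\mu$ is small.

Next, suppose that (18) holds for some $\delta\in(0,1)$. Testing it on the vector $(\xi,\hat A^\top\xi,0,0)$ gives
$$
Y-\alpha Q\succ\delta^2BB^\top. \tag{19}
$$
Testing it on $(\xi,y,-y,-B^\top\xi)$ gives
$$
y^\top Yy-\alpha|y-(a^\top\xi)e_1|^2\le\xi^\top\big(Y-\alpha Q+(1-\delta^2)BB^\top\big)\xi. \tag{20}
$$
Setting $\xi=0$ shows that $\alpha>0$. Let $t=1/\alpha$ and
$$
s=\sup_y\big(t\,y^\top Yy-|y-e_1|^2\big).
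$$
This number is positive, and it is finite by (20). By homogeneity and continuity, $t\,y^\top Yy\le s\theta^2+|y-\theta e_1|^2$ for all $y$ and $\theta$. Choosing $\theta=y_1/(1+s)$ yields
$$
tY-Q\preceq\Omega:=\operatorname{diag}(\eta,1),\qquad\eta=\frac s{1+s}-r^2.
$$
Write $|\cdot|_*=|\cdot|_{\Omega^{-1}}$. Then (19) gives $\eta>0$ and $\delta^2t|B|_*^2<1$. Maximizing (20) over $y$ gives
$$
s\,aa^\top\preceq\Omega+(1-\delta^2)tBB^\top.
$$

Split $a=a_\parallel+a_\perp$ into parts parallel and orthogonal to $B$ in the $\Omega^{-1}$ inner product. The Sherman–Morrison formula gives
$$
\frac1s\ge|a_\perp|_*^2+\frac{|a_\parallel|_*^2}{1+(1-\delta^2)t|B|_*^2}\ge\delta^2|a|_*^2+(1-\delta^2)|a_\perp|_*^2.
$$
Direct computation shows that
$$
|a_\perp|_*^2=\min_\kappa\Big(\frac{\varepsilon^6\kappa^2}\eta+(\varepsilon-\varepsilon^2\kappa)^2\Big)=\frac{\varepsilon^4}{\varepsilon^2+\eta},\qquad |a|_*^2\ge\frac{\varepsilon^6}\eta+|a_\perp|_*^2.
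$$
Hence
$$
\frac1s\ge\frac{\delta^2\varepsilon^6}\eta+\varepsilon^2-\eta+\frac{\eta^2}{\varepsilon^2+\eta}. \tag{21}
$$

On the other hand, $\lambda=1/(1+s)$ satisfies $\lambda+\eta=\varepsilon^2+C\varepsilon^4\le2\varepsilon^2\le1/2$. Thus
$$
\frac1s=\frac\lambda{1-\lambda}\le\lambda+2\lambda^2\le\varepsilon^2-\eta+(C+8)\varepsilon^4.
$$
Comparing this with (21) gives
$$
\frac{\delta^2\varepsilon^6}\eta+\frac{\eta^2}{3\varepsilon^2}\le(C+8)\varepsilon^4.
$$
The second term yields $\eta\le\sqrt{3(C+8)}\,\varepsilon^3$. The first then yields $\delta^2\le\sqrt3\,(C+8)^{3/2}\varepsilon$. This bound does not depend on $\mu$, and it is below $\underline\delta^2$ for small $\varepsilon$. ∎

For these data, (12) is feasible at $\bar\delta$ by part 2 of Theorem 1. The improvement over (18) is therefore unbounded even in the setting for which (18) was proposed.

## 6 Conclusion

We have given a polynomial-size LMI for quadratic stabilization from noisy data by logarithmically quantized linear feedback, with unknown state and input matrices. It is exact for one input. For any number of inputs, it loses at most a factor $7$ in the sector bounds and nothing in the noise bound.

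We do not claim that $7$ is optimal, and the gap between $\pi/2$ and $7$ for noisy data remains open. Our converse also leaves open what can be gained from nonlinear feedback, non-quadratic Lyapunov functions, or coordinated base levels when the densities are commensurate.
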